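# An Algebraic Trichotomy for Model Checking Common Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Common knowledge is the leading example of a second-order hyperproperty, and its model-checking problem is undecidable. We determine which restrictions on data constraints make it decidable. We consider synchronous finite-state systems with a public control flow, whose partially observed variables are updated by constraints from a fixed finite language Γ with equality and constants. Linear-time logic with common knowledge and perfect recall is decidable on these systems if and only if Γ has a weak near-unanimity polymorphism. This is the condition in the dichotomy theorem for constraint satisfaction. The same condition determines whether the common-knowledge fragment of Hyper²LTL is decidable with one quantifier alternation, and whether ω-regular invariants prove all its true universal formulas. With arbitrary alternation, the fragment is decidable if and only if Γ has a Hagemann–Mitschke chain. Our main step shows that a weak near-unanimity polymorphism makes the common-knowledge relation effectively regular on finite prefixes and effectively ωB-regular on infinite traces.

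## 1 Introduction

Halpern and Moses [17] showed that agents need *common knowledge* in order to act simultaneously. A fact is common knowledge on a trace if it holds at the end of every chain

$$x_0\sim_{a_1}x_1\sim_{a_2}\cdots\sim_{a_N}x_N$$

that starts in this trace, where each step leads to a trace that some agent cannot tell from the previous one. The length of these chains is unbounded. Van der Meyden and Shilov [20] proved that model checking common knowledge is undecidable for finite-state systems with synchronous perfect recall.

Common knowledge is also the main motivation for the logic Hyper²LTL of Beutner, Finkbeiner, Frenkel, and Metzger [4]. There, the set $\mathit{CK}(\pi)$ of all endpoints of chains from $\pi$ is a least fixpoint, and one writes formulas such as

$$\exists\pi.\ \forall\pi'\in \mathit{CK}(\pi).\ \varphi(\pi').$$

Their partial algorithm approximates the fixpoint from below by iteration and from above by ω-regular invariants. It succeeds on their examples, although their least-fixpoint logic is as hard as second-order arithmetic [14]. This leaves three questions. On which systems can common knowledge be decided? When does the iteration converge? When does a suitable invariant exist?

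In this paper, we answer these questions for every class of systems given by a *constraint language*. A system has a finite control graph, which all agents see, and finitely many variables, of which each agent sees some. Its transitions are conjunctions of equalities and constraints from a set Γ, such as Horn clauses, two-literal clauses, or linear equations. The answers depend on the *polymorphisms* of Γ, the operations that preserve its constraints.

| Polymorphisms of Γ | LTL with common knowledge | Sets $\mathit{CK}(\pi)$, one alternation | Sets $\mathit{CK}(\pi)$, any alternation |
|---|---|---|---|
| Hagemann–Mitschke chain | decidable | decidable | decidable |
| weak near-unanimity, no such chain | decidable | decidable | undecidable |
| no weak near-unanimity | undecidable | undecidable | undecidable |

The iteration converges on all systems exactly in the first row. Regular invariants prove all true universal formulas exactly in the first two rows. The boundary below the second row is the one between tractable and NP-complete constraint satisfaction problems with constants [10, 25], although we do not use that theorem.

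Most of the work concerns the second row, which contains the running example of [4]. Chains can be arbitrarily long there, and common knowledge need not be ω-regular. We show that every chain can nevertheless be rearranged so that the state at a chosen position changes only a bounded number of times. Thus only a bounded amount of information about the chain passes between the past and the future of that position. From this we construct a finite automaton for common knowledge on prefixes, and an automaton with bounded counters for infinite traces.

## 2 Preliminaries

We identify a tuple of words of equal length with the word of tuples of their letters, and thus speak of regular and ω-regular relations. Juxtaposition denotes composition of binary relations, from left to right.

*Hyper²LTL.* We use the logic Hyper²LTL$_{\mathrm{fp}}$ of [4]. A formula consists of a quantifier prefix and an LTL body with atoms $p_\pi$. Trace quantifiers have the form $\forall\pi\in X$ or $\exists\pi\in X$. Here $X$ is the set $\mathfrak S$ of system traces, the set $\mathfrak A$ of all traces, or a set bound earlier. The binder $(X,\curlyvee,\varphi)$ selects a smallest set satisfying $\varphi$, and $\pi\triangleright X$ expresses membership.

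*Operations.* An operation $f$ is *idempotent* if $f(x,\dots,x)=x$. It *preserves* a relation if the relation is closed under applying $f$ coordinatewise. A *weak near-unanimity operation* (WNU) is an idempotent operation of arity at least three with

$$f(y,x,\dots,x)=f(x,y,x,\dots,x)=\dots=f(x,\dots,x,y).$$

A *Hagemann–Mitschke chain* [16] consists of ternary operations $p_1,\dots,p_k$ with

$$x=p_1(x,y,y),\qquad p_i(x,x,y)=p_{i+1}(x,y,y)\ \ (i<k),\qquad p_k(x,x,y)=y.$$

For $k=1$, the operation $p_1$ is called a *Mal'tsev operation*.

*Algebras.* In this paper, an *algebra* is a finite nonempty set with one WNU $f$. Terms are built from $f$, so all terms are idempotent. In particular, singletons and congruence classes are subalgebras. A subalgebra $C$ of $B$ is *absorbing* if some term takes a value in $C$ whenever all but at most one of its arguments lie in $C$. A relation $R\subseteq B\times B'$ is *linked* if it projects onto both factors and is connected as a bipartite graph.

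**Fact 1 (Absorption Theorem [1]).** *Let $B,B'$ be finite powers of an algebra. If neither has a proper absorbing subalgebra, then the only linked subalgebra of $B\times B'$ is $B\times B'$.*

*Automata with counters.* An *ωB-automaton* is a nondeterministic finite automaton whose transitions may increment or reset counters. A run is accepting if every counter is reset infinitely often and takes only boundedly many values. The accepted languages are called *ωB-regular*.

**Fact 2 ([5]).** *The ωB-regular languages include the ω-regular ones and are effectively closed under intersection and projection. For ωB-regular $L,L'$, it is decidable whether $L\setminus L'$ is empty.*

The last claim combines Theorem 5.1, Corollary 3.4, and Fact 2.6 of [5].

## 3 Common Knowledge over a Constraint Language

### 3.1 Γ-Systems

A *constraint language* Γ is a finite set of relations on a finite domain $D$ with $|D|\ge2$. A *Γ-constraint* is a conjunction of atoms $R(v_1,\dots,v_r)$, $v_1=v_2$, and $v=d$, where $R\in\Gamma$ and $d\in D$. A *polymorphism* of Γ is an idempotent operation on $D$ that preserves all relations of Γ. It then preserves every Γ-constraint.

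A *Γ-system* $\mathcal T$ consists of:

- a finite control graph with a set $Q$ of locations and an initial location $q_0$;
- a finite set $V$ of variables, with valuations $S=D^V$;
- an initial condition $\iota\subseteq S$ and, for each control edge $(q,q')$, a relation $\kappa_{qq'}\subseteq S\times S$, all given by Γ-constraints;
- finitely many agents $a$, each with a set $V_a\subseteq V$ of observed variables.

A *trace* is a sequence $(q_0,s_0)(q_1,s_1)\cdots$ that follows the control graph and satisfies $s_0\in\iota$ and $(s_i,s_{i+1})\in\kappa_{q_iq_{i+1}}$. As usual, we assume that every reachable state has a successor. The atomic propositions describe the location and the values of the variables.

We write $x\sim_a y$ if $x$ and $y$ agree at every position on the location and on $V_a$. For a nonempty set $A$ of agents, $\approx_A$ is the transitive closure of $\bigcup_{a\in A}\sim_a$ on the traces of $\mathcal T$. The relation $\approx_A^{\mathrm{fin}}$ is defined in the same way on nonempty trace prefixes of equal length.

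### 3.2 Two Logics of Common Knowledge

Let $P_a$ be the propositions that agent $a$ observes. Following [4], we write $\mathit{CK}_A(\pi)$ for the set bound by

$$\Big(X,\curlyvee,\ \pi\triangleright X\ \wedge\ \forall\pi_1\in X.\,\forall\pi_2\in\mathfrak S.\ \big(\textstyle\bigvee_{a\in A}\Box(\pi_1=_{P_a}\pi_2)\big)\to\pi_2\triangleright X\Big).$$

For a system trace $\pi$, this is its $\approx_A$-class. The fragment **Hyper²LTL$_{\mathrm{ck}}$** consists of the formulas in which every set binder has this form, with $\pi$ ranging over $\mathfrak S$ or over an earlier set of this form. A formula is *universal* if all its trace quantifiers are universal. It has *one alternation* if they follow the pattern $\exists^*\forall^*$ or $\forall^*\exists^*$.

The logic **LTL$_{\mathsf K,\mathsf C}$** adds operators $\mathsf C_A$ to LTL. The formula $\mathsf C_A\psi$ holds on $x$ at time $i$ if $\psi$ holds at time $i$ on every trace $y$ with $x[0,i]\approx_A^{\mathrm{fin}}y[0,i]$. Individual knowledge is the case $|A|=1$. A system satisfies a formula if all its traces do so at time $0$. In both logics, we omit $A$ when it contains all agents.

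### 3.3 Examples

The running example of [4, Fig. 1] has states $a,b,c,d$. Encode them by the values $000,100,110,111$ of three bits. With primes for next values, the system is given by the initial condition $v_1=0$, the state constraint $v_3\le v_2\le v_1$, and the transition constraint

$$v_1\le v_2'\ \wedge\ v_3\le v_3'.$$

Agent 1 observes $v_1,v_3$, and agent 2 observes $v_2,v_3$. This is a $\{\le\}$-system, and majority is a WNU polymorphism. There is no Hagemann–Mitschke chain: monotonicity would force $p_i(1,1,0)=1$ for every $i$.

For the muddy children puzzle, use one bit per child, and let the location record the round and who has stepped forward. Each guard says either that at least $j$ children are muddy, or that a given set is the set of muddy children. These constraints are preserved by the WNU $x\vee y\vee z$.

Linear equations over a finite ring have the Mal'tsev polymorphism $x-y+z$. At the other extreme, three-literal clauses describe arbitrary finite transition relations, using unobserved auxiliary variables.

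### 3.4 The Trichotomy

**Theorem 1.** *For every constraint language Γ, exactly one of the following holds for model checking on Γ-systems.*

1. *Γ has a Hagemann–Mitschke chain of polymorphisms. Then LTL$_{\mathsf K,\mathsf C}$ and Hyper²LTL$_{\mathrm{ck}}$ are decidable.*
2. *Γ has a WNU polymorphism but no such chain. Then LTL$_{\mathsf K,\mathsf C}$ and Hyper²LTL$_{\mathrm{ck}}$ with one alternation are decidable. Full Hyper²LTL$_{\mathrm{ck}}$ is undecidable on some fixed Γ-system with two agents.*
3. *Γ has no WNU polymorphism. Then LTL$_{\mathsf K,\mathsf C}$ and universal Hyper²LTL$_{\mathrm{ck}}$ are undecidable, even with two agents and one location.*

Over the Boolean domain, the first two cases cover exactly Schaefer's classes [21]: the relations of Γ are all Horn, all dual Horn, all 2-CNF, or all affine.

The decidability claims of case 2 rest on the following theorem.

**Theorem 2.** *Suppose Γ has a WNU polymorphism. Given a Γ-system and a nonempty set $A$ of agents, one can compute a finite automaton for $\approx_A^{\mathrm{fin}}$ and an ωB-automaton for $\approx_A$.*

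Sections 4 and 5 prove Theorem 2 and its consequences. Section 6 proves the lower bounds and completes Theorem 1. Case 1 follows from the classical argument of Hagemann and Mitschke.

**Proposition 1.** *If Γ has a Hagemann–Mitschke chain $p_1,\dots,p_k$ of polymorphisms, then any two $\approx_A$-related traces of a Γ-system are connected in $k|A|$ steps. Hence Hyper²LTL$_{\mathrm{ck}}$ is decidable on Γ-systems.*

*Proof.* Fix a sequence of locations. On the traces with these locations, let $R$ be the composition of the relations $\sim_a$, $a\in A$, in some order. It is reflexive and preserved by all polymorphisms, and its transitive closure is $\approx_A$.

Given $x_0\,R\,x_1\,R\cdots R\,x_{k+1}$, put $y_i=p_{i+1}(x_i,x_{i+1},x_{i+1})$ for $i<k$, and $y_k=x_{k+1}$. Then $y_0=x_0$ and

$$y_{i-1}=p_i(x_{i-1},x_i,x_i)\ R\ p_i(x_i,x_i,x_{i+1})=y_i .$$

So $R^{k+1}=R^k$. Thus $\approx_A$ is effectively ω-regular, and trace quantifiers can be eliminated by product, projection, and complementation. ∎

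## 4 Shortening Chains of Knowledge

Fix a nonempty finite set $A$ of agents. We study how the state at one position changes along a chain. We index the steps of a chain by rationals, so that new steps can always be inserted.

### 4.1 Histories and Schemes

Fix a colouring $\chi:\mathbb Q\to A$ in which every colour is dense. Let $\mathcal G$ be the group of order automorphisms of $\mathbb Q$ that preserve colours, extended continuously to $\mathbb R$. By the back-and-forth method, every finite partial map on $\mathbb Q$ that preserves order and colours extends to a member of $\mathcal G$.

A *history* over an algebra $B$ is a function $h:\mathbb R\setminus\mathbb Q\to B$ that is constant on the intervals determined by some finite set of rationals. Its *jumps* are the rationals at which its value changes. A history has a first and a last value. Its $\mathcal G$-orbit is determined by its sequence of values and jump colours. We regard a tuple of histories as a history over the product algebra.

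A *scheme* $\sigma$ consists of an $m$-ary term $T$ and elements $g_1,\dots,g_m\in\mathcal G$. It acts pointwise by

$$\sigma h=T(h\circ g_1,\dots,h\circ g_m).$$

We say that $h$ *derives* $h'$, written $h\Rightarrow h'$, if $h'=\sigma h$ for some scheme. Schemes compose, so $\Rightarrow$ is a preorder. They commute with homomorphisms and, by idempotence, preserve first and last values. We construct them in two ways.

*Scheduling.* Place a copy of $h$ at each input of $T$. Repeatedly choose some copies whose next jumps have the same colour, and let them jump together, until all copies have finished. The resulting output is derived from $h$. To see this, choose increasing rationals of the appropriate colours for the steps, and let $g_j$ map the steps at which copy $j$ moves to the jumps of $h$.

*Local rewriting.* A *piece* of $h$ is its restriction to an open interval with irrational or infinite endpoints. The coloured rationals of this interval are isomorphic to $(\mathbb Q,<,\chi)$, so a piece is again a history. A scheme for the piece extends to a scheme for $h$ by letting each $g_j$ be the identity outside the interval. By idempotence, $h$ does not change outside the interval.

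### 4.2 The Shortening Lemma

We use the following case distinction, proved from Fact 1 in Appendix A. It is a variant of the results on pointed terms of Barto, Kozik, and Stanovský [2].

**Lemma 1.** *Every algebra $B$ with $|B|\ge2$ has at least one of the following:*

- *(a) a congruence other than equality and $B\times B$;*
- *(b) a Mal'tsev term;*
- *(c) a term $T$ and $b_1,\dots,b_m\in B$ such that, for each $j$, the set $\{T(b_1,\dots,b_{j-1},b,b_{j+1},\dots,b_m)\mid b\in B\}$ lies in a proper subalgebra.*

**Lemma 2 (Shortening).** *From an algebra $B$ and the set $A$, one can compute a number $K$ such that every history over $B$ derives a history with at most $K$ jumps.*

*Proof.* We use induction on $|B|$. The case $|B|=1$ is trivial. Let $K_0$ be a bound for all proper subalgebras and proper quotients of $B$, and let $h$ be a history over $B$. We follow the cases of Lemma 1.

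(a) Apply a scheme that leaves at most $K_0$ jumps modulo the congruence. The other jumps fall into at most $K_0+1$ pieces, each with values in one congruence class. These classes are proper subalgebras, so each piece can be shortened. At most $K_0+(K_0+1)K_0$ jumps remain.

(b) Consider a piece with two jumps, $b_0\xrightarrow{a}b_1\xrightarrow{a'}b_2$. Schedule three copies under the Mal'tsev term as follows:

$$(b_0,b_0,b_0)\xrightarrow{a}(b_0,b_1,b_1)\xrightarrow{a'}(b_0,b_1,b_2)\xrightarrow{a}(b_1,b_1,b_2)\xrightarrow{a'}(b_2,b_2,b_2).$$

The first and last steps do not change the output. So we either lose a jump or exchange the two colours. If $a=a'$, we perform the two middle steps together and lose a jump. By sorting the colours and merging equal neighbours, we reach at most $|A|$ jumps.

(c) Replace $h$ by a derived history with as few jumps as possible. If it has at most $2K_0+1$ jumps, we are done. Otherwise, take an initial piece and a disjoint final piece with $K_0+1$ jumps each. Let $U$ and $U'$ be their sets of values. Both sets generate $B$, because otherwise the piece could be shortened.

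By idempotence, $\{u\}\times U'$ generates $\{u\}\times B$, and $U\times\{b\}$ generates $B\times\{b\}$. Hence $U\times U'$ generates $B^2$. For each $j$, we can therefore choose a term $T_j$ and tuples $\bar u_j$ over $U$ and $\bar u'_j$ over $U'$ with

$$T_j(\bar u_j)=T_j(\bar u_j')=b_j .$$

We make these choices depending only on $(U,U')$. Place a copy of $h$ at each input of $T(T_1,\dots,T_m)$, where the $T_j$ have disjoint variables, and use three phases.

1. Advance the copies within the initial piece until each $T_j$ reads $\bar u_j$.
2. For $j=1,\dots,m$ in turn, advance the copies under $T_j$ to points of the final piece at which they read $\bar u_j'$.
3. Advance all copies to the end.

If there are $r$ copies, phases 1 and 3 produce at most $2r(K_0+1)$ jumps. During round $j$ of phase 2, every $T_i$ with $i\neq j$ has value $b_i$. The output of this round thus stays in a proper subalgebra and can be shortened to $K_0$ jumps. In total, at most $2r(K_0+1)+mK_0$ jumps remain. There are finitely many pairs $(U,U')$, so $r$ is bounded independently of $h$.

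All congruences and terms used above can be found by search, so the bound is computable. ∎

## 5 Model-Checking Common Knowledge

Fix a Γ-system, a nonempty set $A$ of agents, and a WNU polymorphism of Γ. The WNU acts on each variable and makes $S$ an algebra.

### 5.1 Chains as Runs

A *link* is a set of pairs of histories over $S$ that is closed under all schemes. The identity relation $\Delta$ is a link. Links are closed under composition and arbitrary intersection.

A history over $S$ is *legal* if no jump of colour $a$ changes a variable in $V_a$. Schemes preserve legality. Let $\Lambda$ be the finite set of triples $\lambda=(\kappa,s,s')$, where $s,s'\in S$ and $\kappa$ is either some $\kappa_{qq'}$ or $S\times\iota$. Each triple defines the link

$$F_\lambda=\{(u,v)\mid v\text{ is legal and leads from }s\text{ to }s',\text{ and }(u(\theta),v(\theta))\in\kappa\text{ for all }\theta\}.$$

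A *run* on a finite or infinite word $\lambda_0\lambda_1\cdots$ is a sequence of histories $h_0,h_1,\dots$ with $(h_i,h_{i+1})\in F_{\lambda_i}$. Its *cost* is the number of rationals at which some $h_i$ jumps. The cost is finite exactly if the run uses finitely many distinct histories.

Let $x=(q_i,s_i)_i$ and $y=(q_i,s_i')_i$ be sequences along the same control path from $q_0$. Their *code* is the word with $\lambda_0=(S\times\iota,s_0,s'_0)$ and $\lambda_i=(\kappa_{q_{i-1}q_i},s_i,s'_i)$ for $i\ge1$. A finite automaton reading $x$ and $y$ can check the control path and produce the code letter by letter.

**Lemma 3.** *For infinite sequences, $x\approx_Ay$ holds iff the code has a run of finite cost. For finite sequences, $x\approx_A^{\mathrm{fin}}y$ holds iff the code has a run.*

*Proof.* Given a chain $x=x_0\sim_{a_1}\cdots\sim_{a_N}x_N=y$, choose rationals $r_1<\dots<r_N$ with $\chi(r_j)=a_j$, and put $r_0=-\infty$ and $r_{N+1}=\infty$. On $(r_j,r_{j+1})$, let $h_{i+1}$ be the valuation of $x_j$ at position $i$. Let $h_0$ be constant. This is a run of cost at most $N$.

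Conversely, given a run, each irrational $\theta$ yields an initial path $(q_i,h_{i+1}(\theta))_i$ of the system. In the finite case this path extends to a trace, since there are no deadlocks. As $\theta$ passes the finitely many jumps, legality gives a chain from $x$ to $y$. ∎

### 5.2 Finitely Many Types

Runs have infinitely many possible states. We now replace links by a finite abstraction that respects composition.

Let $K$ be the bound of Lemma 2 for $S^2$. Call a pair $w$ of histories *short* if it has at most $K$ jumps. There are finitely many orbits of short pairs. Call $w$ *terminal* if $w\Rightarrow w'$ implies $w'\Rightarrow w$. Everything derived from a terminal pair is terminal.

**Lemma 4.** *For finitely many pairs $w_1,\dots,w_r$, there is a single scheme $\sigma$ such that every $\sigma w_i$ is terminal.*

*Proof.* Consider one pair $w$. Among the short pairs derived from $w$, choose $w^*$ so that the set of orbits of short pairs derived from $w^*$ is minimal under inclusion. Suppose $w^*\Rightarrow w'$, and let $w'\Rightarrow w''$ with $w''$ short. By minimality, $w''$ derives the same short orbits as $w^*$. In particular, $w''\Rightarrow w^*$. So $w^*$ is terminal.

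Now treat the given pairs one after another, applying each scheme to all of them. Pairs that are already terminal remain so. ∎

The *type* $\tau(F)$ of a link is its set of terminal pairs. Its *profile* is the finite set of orbits of its short pairs.

**Lemma 5.** *The following hold for all links.*

1. *The profile determines the type. In particular, there are finitely many types.*
2. *$F\neq\emptyset$ iff $\tau(F)\ne\emptyset$, and $\tau$ commutes with arbitrary intersections.*
3. *If $\tau(F_1)\subseteq\tau(F_1')$ and $\tau(F_2)\subseteq\tau(F_2')$, then $\tau(F_1F_2)\subseteq\tau(F_1'F_2')$.*

*Proof.* (1) A terminal pair derives a short pair and is derived from it in turn. So it lies in $F$ iff it is derived from a short member of $F$.

(2) This follows from Lemma 4 and the definition.

(3) Let $(u,v)$ be terminal, with $(u,z)\in F_1$ and $(z,v)\in F_2$. Choose $\sigma$ so that $(\sigma u,\sigma z)$ and $(\sigma z,\sigma v)$ are terminal. These pairs lie in $F_1'$ and $F_2'$, so $(\sigma u,\sigma v)\in F_1'F_2'$. Since $(u,v)$ is terminal, it is derived from $(\sigma u,\sigma v)$, and hence lies in $F_1'F_2'$. ∎

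Call a link *definable* if it is obtained from $\Delta$ and the $F_\lambda$ by finitely many compositions and intersections. Let $M$ be the finite set of types of definable links. By Lemma 5, $M$ is a monoid ordered by inclusion, with unit $1=\tau(\Delta)$, and it is closed under intersection.

*Computing with types.* We do not need to decide which pairs are terminal. A definable link is a projection of a set of histories over some $S^k$. This set is specified by its permitted values, its permitted first and last values, and its permitted jumps of each colour. Whether the link contains a given orbit is thus a reachability question in a finite graph. Hence profiles are computable from defining expressions.

Close $\Delta$ and the $F_\lambda$ under composition and intersection, keeping one expression for each profile that appears. This yields a finite set $\mathcal E$ of expressions, together with a table for each of the two operations. By Lemma 5, evaluating any expression with these tables gives a member of $\mathcal E$ of the correct type. In particular, $|M|\le|\mathcal E|$, and the tables decide emptiness.

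*Proof of Theorem 2 for finite prefixes.* The automaton evaluates $F_{\lambda_0}\cdots F_{\lambda_i}$ in $\mathcal E$ and accepts if the result is nonempty. It is correct by Lemma 3. ∎

### 5.3 Infinite Traces

On infinite words, we must also keep the cost finite. The idea is that many loops at one history cost little more than a single loop.

**Lemma 6.** *Given any family of finite runs from $z$ to $z$, each of cost at most $c$, there are runs from $z$ to $z$ on the same words whose jumps all lie in one set of size at most $c+(c+1)c|A|$.*

*Proof.* We may assume that the family is nonempty, so $z$ has at most $c$ jumps. In each interval determined by these jumps, choose $c$ consecutive groups of $|A|$ rationals, each group containing every colour. For each run, take $g\in\mathcal G$ that fixes the jumps of $z$ and sends the run's $i$th jump in each interval into the $i$th group. Compose all histories of the run with $g^{-1}$. This leaves $z$ unchanged. ∎

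A *decomposition* of a nonempty finite word over $\Lambda$ is an ordered tree whose leaves spell the word. Every node has a link as its *value*.

- A leaf $\lambda$ has value $F_\lambda$.
- A *product node* with child values $F_1,\dots,F_k$, where $k\ge2$, has value $F_1\cdots F_k$.
- A *loop node* with child values $F_1,\dots,F_k$, where $k\geq3$, has value $F_1\,(\Delta\cap F_2\cap\dots\cap F_{k-1})\,F_k$.

The value of the decomposition is that of its root. Its *width* is the largest number of children of a product node. Loop nodes do not count towards the width.

**Lemma 7.** *For all $d,n,N$ there is $c$ with the following property. If $(u,v)$ has at most $N$ jumps and lies in the value of a decomposition of height at most $d$ and width at most $n$, then the decomposed word has a run from $u$ to $v$ of cost at most $c$.*

*Proof.* We first observe the following. If $(u,v)\in F_1\cdots F_k$, then witnesses $u=z_0,z_1,\dots,z_k=v$ can be chosen with a total number of jumps bounded in terms of $k$ and $N$. Indeed, regard arbitrary witnesses as one history over $S^{k+1}$. Apply Lemma 2 to the at most $N+1$ pieces between the jumps of $(u,v)$. This preserves membership in each link. It also leaves $(u,v)$ unchanged, since $(u,v)$ is constant on each piece.

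Now use induction on $d$. For a leaf, the cost is at most $N$. At a product node, apply the observation with $k\le n$, apply the induction hypothesis to each child, and add the costs.

At a loop node, apply the observation to the three factors of its value. This gives a history $z$ with boundedly many jumps such that $(u,z)\in F_1$, $(z,v)\in F_k$, and $(z,z)\in F_i$ for $1<i<k$. By induction, all children have corresponding runs of uniformly bounded cost. Lemma 6 bounds the combined cost of the middle runs independently of $k$. ∎

For the converse, we use a theorem of Colcombet. A *stabilisation semigroup* is a finite ordered semigroup with a monotone map $e\mapsto e^\sharp$ on its idempotents such that $e^\sharp\le e$, $(e^\sharp)^\sharp=e^\sharp$, and $(ab)^\sharp=a(ba)^\sharp b$ whenever $ab$ and $ba$ are idempotent.

**Fact 3 ([11, Theorem 3.3]).** *Let $M$ be a stabilisation semigroup and $n\geq2$. Every nonempty word over $M$ is the leaf sequence of an $M$-labelled ordered tree of height at most $3|M|$ in which each inner node has one of these forms:*

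- *two children, with their product as its label;*
- *between $2$ and $n$ children with the same idempotent label $e$, and label $e$;*
- *more than $n$ children with the same idempotent label $e$, and label $e^\sharp$.*

In our monoid, stabilisation means passing through a loop. The axioms are checked in Appendix B.

**Lemma 8.** *With $e^\sharp=e\,(e\cap1)\,e$, the monoid $M$ of types is a stabilisation semigroup.*

**Proposition 2.** *An infinite word over $\Lambda$ has a run of finite cost iff it can be written as $\alpha_0\alpha_1\cdots$, where the finite words $\alpha_j$ have decompositions of height at most $3|\mathcal E|$ and uniformly bounded width whose values $W_j$ satisfy*

$$W_0\,(\Delta\cap W_1\cap\dots\cap W_j)\neq\emptyset\qquad\text{for all }j.\tag{1}$$

*Proof.* Suppose such decompositions exist. The types of $\Delta\cap W_1\cap\dots\cap W_j$ decrease, so they eventually equal the type of the infinite intersection. By Lemma 5, $W_0(\Delta\cap\bigcap_{j\ge1}W_j)$ is nonempty. So there are $u,z$ with $(u,z)\in W_0$ and $(z,z)\in W_j$ for all $j\geq1$. Lemma 7 gives corresponding runs of uniformly bounded cost. By Lemma 6, they can be concatenated to a run of finite cost.

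Conversely, take a run of finite cost, and let $Z$ be its finite set of histories. After applying one scheme to the whole run, we may assume by Lemma 4 that all pairs in $Z\times Z$ are terminal. Choose $z\in Z$ that occurs infinitely often, and cut the word at its occurrences after position $0$.

Let $n=|Z|+1$. Apply Fact 3 to each factor, reading a letter $\lambda$ as $\tau(F_\lambda)$. Turn nodes of the first two forms into product nodes and nodes of the third form into loop nodes. We obtain decompositions of width at most $n$. By induction, the label of each node is the type of its value.

We claim that the value of each node contains the pair of histories that the run has at the two ends of that node. This is clear for leaves, and follows by induction for product nodes. A loop node with $k>n$ children has more than $|Z|$ boundaries between children. Two of them, say after children $p<p'$, carry the same history. By induction, the pair at the ends of the node lies in

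$$F_1\cdots F_p\ (\Delta\cap F_{p+1}\cdots F_{p'})\ F_{p'+1}\cdots F_k .$$

All $F_i$ have the same idempotent type $e$, so this link has type $e^\sharp$. The value of the node has the same type and the pair is terminal, which proves the claim.

Thus $(h_0,z)\in W_0$ and $(z,z)\in W_j$ for all $j\ge1$, and (1) follows. ∎

*Proof of Theorem 2 for infinite traces.* The automaton reads the code and guesses the factors and decompositions of Proposition 2. At any time, boundedly many nodes are open. For each of them it stores the kind of the node and the partial product or intersection, evaluated in $\mathcal E$. It checks (1) in $\mathcal E$ after each factor.

There is one counter for each depth. It counts the children of the open product node at that depth, and is reset when the node closes and at the end of each factor. One further counter is reset only at the ends of factors, which forces infinitely many factors. The counters are bounded iff the widths are uniformly bounded. Correctness follows from Lemma 3 and Proposition 2. ∎

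### 5.4 Deciding Formulas

**Proposition 3.** *If Γ has a WNU polymorphism, then LTL$_{\mathsf K,\mathsf C}$ and Hyper²LTL$_{\mathrm{ck}}$ with one alternation are decidable on Γ-systems.*

*Proof.* Represent traces by tuples of sets of positions. By Theorem 2, the statement $x[0,i]\approx_A^{\mathrm{fin}}y[0,i]$ is expressible in monadic second-order logic (MSO) over $(\mathbb N,<)$. So every LTL$_{\mathsf K,\mathsf C}$ formula translates into this logic, which is decidable [9].

Now consider a formula $\exists\bar\pi.\forall\bar\pi'.\psi$. The dual prefix is handled by negation. Let $L$ be the set of assignments to $\bar\pi$ that respect the ranges of their quantifiers. Let $L'$ be the set of assignments to $\bar\pi$ that extend to a violation of $\psi$ within the ranges of $\bar\pi'$. Both sets are effectively ωB-regular by Theorem 2 and Fact 2. The formula holds iff $L\setminus L'\neq\emptyset$, which is decidable. ∎

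### 5.5 Computing Overapproximations

An *invariant* for $A$ is a relation $I$ that contains $(x,x)$ for every system trace $x$ and has the following closure property: if $(x,y)\in I$, $a\in A$, and $y\sim_a y'$ for a system trace $y'$, then $(x,y')\in I$. The algorithm of [4] proves a universal formula by replacing each set $\mathit{CK}_A(\pi)$ with $\{y\mid(\pi,y)\in I\}$ for an ω-regular invariant $I$. With a WNU polymorphism, one invariant for each set of agents serves all formulas.

**Theorem 3.** *If Γ has a WNU polymorphism, then every Γ-system has a least ω-regular invariant $I_A$ for each $A$, and $I_A$ is computable. These invariants prove every true universal Hyper²LTL$_{\mathrm{ck}}$ formula.*

*Proof.* Take the ωB-automaton for $\approx_A$ and drop the requirement that the counters stay bounded. The result accepts an ω-regular relation $I_A\supseteq{\approx_A}$. An ultimately periodic word in $I_A$ has an ultimately periodic accepting run. Every counter is reset infinitely often on this run, and is therefore bounded. So $I_A$ and $\approx_A$ have the same ultimately periodic members.

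Every nonempty ω-regular language has an ultimately periodic member. Hence $I_A$ is contained in every ω-regular superset of $\approx_A$, and in particular in every ω-regular invariant. One such superset is

$$\{(x,y)\mid (x,y')\in I_A\text{ for all }a\in A\text{ and all system traces }y'\sim_a y\}.$$

So $I_A$ is itself an invariant.

Finally, suppose a universal formula fails when evaluated with the relations $I_A$. Its counterexamples form a nonempty ω-regular set of tuples. An ultimately periodic member of this set is also a counterexample for the relations $\approx_A$, so the formula is false. ∎

## 6 Undecidability

### 6.1 Simulating Boolean Systems

A *Boolean factor* of Γ consists of a set $B\subseteq D^k$ preserved by all polymorphisms and a surjection $\nu:B\to\{0,1\}$ under which each polymorphism $f$ induces a Boolean operation $f^\nu$.

**Fact 4.**

1. *If Γ has no WNU polymorphism, it has a Boolean factor in which every $f^\nu$ is a projection* [19, 23].
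2. *If Γ has no Hagemann–Mitschke chain of polymorphisms, it has a Boolean factor in which every $f^\nu$ is monotone* [16, 24].
3. *Every relation preserved by all polymorphisms is defined by a Γ-constraint with existentially quantified variables* [15].

Projections cannot form a Hagemann–Mitschke chain. By (1), a language with such a chain therefore has a WNU polymorphism. This shows that the three cases of Theorem 1 are disjoint, and that Proposition 3 also applies in case 1.

**Lemma 9.** *Let $(B,\nu)$ be a Boolean factor of Γ. Let $\mathcal T$ be a system over Boolean variables whose initial and transition relations are preserved by every $f^\nu$, and which has two agents with $V_1\cap V_2=\emptyset$. One can compute a Γ-system $\mathcal T'$ with the same control graph, and a letterwise surjection $\nu$ from its traces to those of $\mathcal T$, such that $x\approx y$ iff $\nu x\approx\nu y$. The same holds for prefixes.*

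*Proof.* Replace each variable by a block of $k$ variables with values in $B$, and let each agent observe the blocks of its variables. Replace each relation by its preimage under $\nu$. The preimage is preserved by all polymorphisms, so it has a definition as in Fact 4(3), which can be found by search.

Turn the quantified variables into fresh unobserved variables. In transition constraints, use only their next values. Then every choice of preimage blocks for a trace of $\mathcal T$ can be completed to a trace of $\mathcal T'$, and all traces arise in this way. The same holds for prefixes, and $\mathcal T'$ has no reachable deadlocks.

A step $\sim_a$ in $\mathcal T'$ maps to a step in $\mathcal T$, and every step in $\mathcal T$ is the image of one in $\mathcal T'$. It remains to connect traces $x,y$ with $\nu x=\nu y$. Choose a trace $z$ that takes the blocks of $V_1$ from $x$ and all other blocks from $y$. Then $x\sim_1z\sim_2y$. ∎

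Translate the atoms of a formula along $\nu$. By induction on formulas, Lemma 9 preserves the truth of Hyper²LTL$_{\mathrm{ck}}$ formulas that quantify only over $\mathfrak S$ and sets $\mathit{CK}_{\{1,2\}}(\pi)$. It likewise preserves LTL$_{\mathsf K,\mathsf C}$ formulas whose only epistemic operator is $\mathsf C_{\{1,2\}}$.

### 6.2 Languages without a WNU Polymorphism

*Proof of Theorem 1(3).* Projections preserve all relations. By Fact 4(1) and Lemma 9, it suffices to prove undecidability for unrestricted Boolean systems with one location and two agents who observe disjoint variables. We give a short reduction in the spirit of [20].

Given a Turing machine, simulate it by a cellular automaton with local rule $\rho$ of radius one and a quiescent blank. Let the simulation write a symbol $\dagger$ when the machine halts. Shifting right once per step gives a map on one-sided words,

$$\Phi(u)_i=\rho(u_{i-2},u_{i-1},u_i),$$

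where negative positions are blank. Modify $\Phi$ so that $u_i=\dagger$ implies $\Phi(u)_i=\dagger$. Let $u^0$ be the initial head symbol followed by blanks. The machine halts on the empty tape iff some $\Phi^j(u^0)$ contains $\dagger$.

The system chooses a hidden bit $m$ and generates an arbitrary word $u$, encoded in binary. Agent 1 observes $u$. On separate variables, agent 2 observes $u$ if $m=0$ and $\Phi(u)$ if $m=1$. Hidden variables store the last two letters, and a flag $\mathit{halt}$ records whether $\dagger$ has occurred in $u$ so far. Traces correspond to pairs $(u,m)$, and

$$(u,0)\sim_1(u,1)\sim_2(\Phi(u),0).$$

The condition "$\Phi^i(u)=\Phi^j(u')$ for some $i,j$" is an equivalence relation that contains both $\sim_1$ and $\sim_2$. By the displayed steps, it therefore characterizes $(u,m)\approx(u',m')$. The same holds for prefixes, because $\Phi$ acts on them.

Since $\dagger$ is never erased, $u^0$ is connected to a word containing $\dagger$ iff the machine halts. Let the LTL formula $\psi_0$ say that agent 1 observes $u^0$. Then each of the formulas

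$$\forall\pi\in\mathfrak S.\,\forall\pi'\in \mathit{CK}(\pi).\ \psi_0(\pi)\to\Box\neg\mathit{halt}_{\pi'}\qquad\text{and}\qquad\psi_0\to\Box\,\mathsf C\,\neg\mathit{halt}$$

holds iff the machine does not halt. ∎

This also gives the converse of Theorem 3.

**Corollary 1.** *The ω-regular invariants prove all true universal Hyper²LTL$_{\mathrm{ck}}$ formulas on all Γ-systems iff Γ has a WNU polymorphism.*

*Proof.* A false universal formula is refuted by some finite stage of the fixpoint iteration. Proofs by ω-regular invariants can be enumerated and checked. If every true universal formula had such a proof, the universal fragment would be decidable. Now apply Theorems 1(3) and 3. ∎

### 6.3 Languages without a Hagemann–Mitschke Chain

For $X\subseteq\mathbb N$, let $\mathsf U_1(X)$ say that the distances between consecutive elements of $X$ are unbounded.

**Fact 5 ([6, 7]).** *The MSO theory of $(\mathbb N,<)$ extended by the predicate $\mathsf U_1$ is undecidable.*

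*Proof of the lower bound in Theorem 1(2).* Consider a system with Boolean variables $u,v$ and a complete control graph, including self-loops, on the locations $\mathit{reset}$ and $\mathit{go}$. It starts in $\mathit{reset}$. Every state satisfies $u\le v$, and edges into $\mathit{go}$ also require $v'\le u$. Agent 1 observes $u$, and agent 2 observes $v$. Monotone operations preserve these constraints. By Fact 4(2) and Lemma 9, it suffices to prove undecidability for this one system.

The resets divide a trace into blocks. In a block of length $\ell$, the values form a sequence

$$v_1\ge u_1\ge v_2\ge\dots\ge v_\ell\geq u_\ell ,$$

which is determined by its number $c\in\{0,\dots,2\ell\}$ of ones. Different blocks are independent. Agent 1 sees $\lfloor c/2\rfloor$, and agent 2 sees $\lceil c/2\rceil$.

One step therefore changes each $c$ by at most one. Conversely, two steps can lower every positive even $c$ by two, in all blocks at once. For a control path with infinitely many resets, the all-one trace is thus connected to the all-zero trace iff the block lengths are bounded.

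Let a trace $\pi$ represent the set $X_\pi$ of all $i$ such that $\mathit{reset}$ holds at position $i+1$. Every subset of $\mathbb N$ is represented. By the above, $\mathsf U_1(X_\pi)$ is equivalent to

$$\Box\Diamond\mathit{reset}_\pi\ \wedge\ \forall\pi_1\in\mathfrak S.\,\forall\pi_2\in\mathit{CK}(\pi_1).\ \Box\big(u_{\pi_1}\wedge(\mathit{reset}_{\pi_1}\leftrightarrow\mathit{reset}_\pi)\big)\to\Diamond v_{\pi_2}.$$

MSO can be written with set variables only, using the atoms "$X\subseteq Y$" and "some element of $X$ is smaller than some element of $Y$". Both are LTL properties of the representing traces. Replace set quantifiers by quantifiers over $\mathfrak S$. All ranges are nonempty, so the result can be put into prenex form. This reduces the theory of Fact 5 to model checking Hyper²LTL$_{\mathrm{ck}}$. ∎

Together with Propositions 1 and 3 and Section 6.2, this proves Theorem 1.

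The system above has connected traces at arbitrarily large distances, and so does its simulation from Lemma 9. Hence the fixpoint iteration converges after finitely many rounds on every Γ-system exactly in case 1.

## 7 Related Work

Hyper²LTL and its approximate algorithm are due to Beutner et al. [4]. Frenkel, Regaud, and Zimmermann [14] show that model checking is equivalent to third-order arithmetic, and to second-order arithmetic for least fixpoints. Finkbeiner, Frenkel, and Rohde [13] prove decidability on tree-shaped and acyclic models. We treat a smaller logic, but allow cycles and uncountably many traces.

*Model Checking Knowledge.* The closest result is the undecidability theorem of van der Meyden and Shilov [20]. Theorem 1 identifies the constraint languages for which it persists. Broadcast environments give a decidable case by restricting communication [12], and our theorem does not subsume that case. Berwanger and Mathew [3] use recurring common knowledge of the state to obtain decidable synthesis. Stan and Lin [22] apply regular model checking and learning to knowledge in parameterized systems.

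*Regular Model Checking.* Reading the successive values at one position as the state of an automaton is the column construction of regular model checking [8, 18]. Jonsson and Nilsson [18] obtain regular transitive closures when every position is rewritten a bounded number of times. Lemma 2 derives a weaker property from algebraic assumptions: shortening one column may lengthen the others. Terminal pairs let us reason about all positions together. The passage from loops to bounded counters uses Colcombet's factorisation theorem [11].

*Polymorphisms.* Classifying problems by polymorphisms comes from constraint satisfaction [10, 21, 25]. Moving copies of a path one at a time under an idempotent operation goes back to Taylor's work on homotopy [23]. Lemma 1 follows the absorption method of [1, 2]. To our knowledge, the shortening lemma and the resulting automata for common knowledge are new.

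## 8 Conclusion

For synchronous systems with public control, the polymorphisms of the data constraints determine whether common knowledge can be model checked. They also determine the power of the two approximations used for Hyper²LTL. Iteration always converges precisely when there is a Hagemann–Mitschke chain, and regular invariants are complete for universal formulas precisely when there is a WNU polymorphism.

We have not determined the complexity of the decidable cases, nor the least number of alternations at which case 2 becomes undecidable. Fixpoint rules for stuttering and for general Mazurkiewicz equivalence are not covered by our classification.

## A Additional Material for Section 4

*Proof of Lemma 1.* Assume that (a) and (c) fail. We construct a Mal'tsev term.

**No absorption.** A proper absorbing subalgebra of $B$ would give (c), by choosing all $b_j$ inside it. So $B$ has none. By induction, neither does any power $B^r$. Indeed, an absorbing subalgebra of $B^{r}\times B$ projects onto an absorbing subalgebra of $B^r$, hence onto $B^r$. By idempotence, each of its fibres is absorbing in $B$, hence equals $B$.

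**A proper subalgebra of a power.** Let the tuple $\bar b$ list every element of $B$ three times. Let $N$ be the set of tuples that differ from $\bar b$ in at most one position. Consider the subalgebra

$$P=\{(T(\bar c))_{\bar c\in N}\mid T\text{ a term of arity }3|B|\}\subseteq B^N .$$

If $P=B^N$, some term is constant on $N$, which gives (c). So $P\ne B^N$.

Take distinct $\bar c,\bar c'\in N$. Letting $T$ be a variable shows that the projection of $P$ to these two coordinates contains a pair of distinct elements. It also contains the diagonal, since each element is unchanged in both tuples at one of its three positions.

For a subalgebra of a product that projects onto both factors, connectivity in its bipartite graph induces a congruence on each factor. Since (a) fails, our binary projection is linked. By Fact 1, it equals $B^2$.

**A quasigroup.** Choose a minimal $N'\subseteq N$ on which the projection $P'$ of $P$ is not the full power. Then $|N'|\ge3$. For $i\in N'$, view $P'$ as a relation between $B^{N'\setminus\{i\}}$ and $B$. It projects onto both factors and, by Fact 1, is not linked. The induced congruence on $B$ is therefore equality. So coordinate $i$ is a function of the other coordinates.

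Fix the values of all but three coordinates. By idempotence, we obtain a subalgebra of $B^3$. Any two of its coordinates can be chosen freely and determine the third. It is thus the graph of a quasigroup whose multiplication and two divisions are homomorphisms $B^2\to B$. The operation

$$\mu(x,y,z)=\big(x/(y\backslash y)\big)\cdot(y\backslash z)$$

is a homomorphism with $\mu(x,y,y)=x$ and $\mu(y,y,z)=z$.

**A Mal'tsev term.** For $b\in B$, let $e_b(z)=f(z,b,\dots,b)$. Suppose $e_b(z)=e_b(z')$. Since $\mu$ is a homomorphism, every tuple $\bar d$ satisfies

$$f(z',\bar d)=\mu\big(e_b(z'),e_b(z),f(z,\bar d)\big)=f(z,\bar d).$$

By the WNU identities, the same argument applies in every position of $f$. Replacing the arguments one at a time gives $z=f(z,\dots,z)=f(z',\dots,z')=z'$. So every $e_b$ is a permutation of $B$.

Let $T$ be the complete tree of applications of $f$ of depth $r=|B|!$, with distinct variables at its leaves. If one argument of $T$ is $z$ and all others are $b$, its value is $e_b^{\,r}(z)=z$. Hence $T(x,y,\dots,y,z)$ is a Mal'tsev term. ∎

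## B Additional Material for Section 5

*Proof of Lemma 8.* By Lemma 5, every inclusion between expressions in composition, intersection, and $\Delta$ that holds for all binary relations also holds in $M$. In particular, $\sharp$ is monotone.

Let $e$ be idempotent and put $\delta=e\cap1$. Then $\delta\delta=\delta\le e$, and so $e^\sharp=e\delta e\le e$. Moreover,

$$e\delta e=e\delta\delta\delta e\ \le\ e\delta e\delta e\ \le\ e\delta eee=e\delta e .$$

The middle expression is $e^\sharp e^\sharp$, so $e^\sharp$ is idempotent.

From $\delta=\delta\delta\delta\le e^\sharp$ we get $\delta\le e^\sharp\cap1$. Therefore

$$(e^\sharp)^\sharp\ \ge\ e\delta e\,\delta\,e\delta e\ \ge\ e\delta e=e^\sharp .$$

The reverse inequality is the inequality $e^\sharp\le e$ applied to the idempotent $e^\sharp$.

Finally, all binary relations satisfy $FF'\cap\Delta\subseteq F(F'F\cap\Delta)F'$, because $z\,F\,z'\,F'\,z$ implies $(z',z')\in F'F$. If $ab$ and $ba$ are idempotent, this gives

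$$(ab)^\sharp=ab\,(ab\cap1)\,ab\ \le\ aba\,(ba\cap1)\,bab=a(ba)^\sharp b .$$

By symmetry, $(ba)^\sharp\le b(ab)^\sharp a$. Hence $a(ba)^\sharp b\le ab\,(ab)^\sharp\,ab=(ab)^\sharp$, and the two sides are equal. ∎
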